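# Self-Guided Belief Propagation Beyond Unidirectional Models – A Sharp Condition for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-guided belief propagation (SBP) follows a fixed point of belief propagation while the couplings are switched on. It is known to reach the global minimum of the Bethe free energy if all couplings are attractive and all local fields have the same sign. We replace both sign conditions by the feasibility of one system of linear inequalities. The resulting *screened* models include models with fields of both signs and frustrated models, with arbitrarily strong couplings and several fixed points. For every screened model with nonzero fields, the solution path is analytic and stable, and each of its points is the unique global minimum. For attractive models in the ordered regime we also prove a converse: up to a global flip, screening is necessary if the guarantee is to survive weakening the potentials and passing to graph covers.

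**Index Terms.** Graphical models, belief propagation, Bethe free energy, homotopy continuation, non-backtracking matrix.

## 1 Introduction

Marginals and partition functions of graphical models with loops usually have to be approximated. Belief propagation (BP) does so by searching for a stationary point of the Bethe free energy [6]. With strong couplings there may be many such points, and it matters which one is found.

Knoll, Weller, and Pernkopf [1] proposed to make this choice by continuation. Their method, self-guided belief propagation (SBP), starts from independent variables and follows the fixed point as the couplings grow. Their main result [1, Theorem 9] says that this path consists of global minima if the model is *unidirectional*, that is, attractive with fields of one sign. For the same class, Koehler [2] proved that BP started from the all-ones messages approaches the global optimum quickly. Neither result allows a single opposing field or repulsive edge, unless flipping variables removes it.

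In this work we extend the guarantee to a class that we call *screened* models. A negative field creates a deficit, which is passed along the edges with attenuation $\tanh|J_{ij}|$. The model is screened if all deficits can be absorbed, which a linear program decides. We show the following.

1. For screened models, SBP converges with every step size and follows the unique global minimum (Theorems 7 and 11).
2. The class contains all unidirectional models and all models that satisfy the spectral condition of Mooij and Kappen [4]. It also contains frustrated models with several fixed points, and models with a constant fraction of opposing fields and arbitrary attractive couplings (Section 4).
3. For attractive models in the ordered regime, no larger class has this guarantee and is closed under weakening and covers, apart from the global flip (Theorem 12).

The main new ingredient is an inequality for a single edge (Lemma 9). It shows that the difference of two ordered fixed points gives a dual feasible vector of the linear program.

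Section 2 gives background and related work. Section 3 recalls SBP and defines screened models, and Section 4 gives examples. Section 5 contains the analysis, and Section 6 concludes.

## 2 Background

### 2.1 Model Specification

Let $G=(V,E)$ be a finite, simple, connected graph with $N\ge2$ vertices. We consider
$$P(x)\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,+1\}^V,$$
with all $J_{ij}\neq0$. An edge is *attractive* if $J_{ij}>0$ and *repulsive* otherwise. A model is attractive if all its edges are. We put $t_{ij}=\tanh|J_{ij}|$ and $a^-=\max(-a,0)$. Inequalities between vectors are coordinatewise.

A directed edge $e=ij$ has tail $i$ and head $j$, and we write $\theta_e=\theta_i$. Its *predecessors*, written $e'\prec e$, are the directed edges $ki$ with $k\ne j$. A *walk* is a sequence of directed edges in which each precedes the next. A *circuit* is a walk whose last edge precedes its first.

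An edge is *deep* if a walk leads to it from a circuit, and *shallow* otherwise. Only finitely many walks end in a shallow edge. The weighted non-backtracking matrix is $B_{e,e'}=t_{e'}\mathbf 1[e'\prec e]$, and $\rho(B)$ is its spectral radius.

### 2.2 Belief Propagation (BP)

Write the message along $ij$ as $\exp(u_{ij}x_j)$, up to normalization, where $u_e=f_e(h_e)$ and
$$f_e(h)=\operatorname{artanh}(\tanh J_e\tanh h)=\tfrac12\ln\frac{\cosh(h+J_e)}{\cosh(h-J_e)}.$$
In terms of the *cavity fields* $h_e$, the parallel update is
$$\mathcal{BP}(h)_e=\theta_e+\sum_{e'\prec e}f_{e'}(h_{e'}).\tag{1}$$
The function $f_e$ is odd and $|f_e|<|J_e|$. For $J_e>0$ its derivative $\sinh 2J_e/(\cosh2J_e+\cosh2h)$ is positive, equals $t_e$ at zero, and decreases strictly in $|h|$.

At a fixed point the means are $m_i=\tanh H_i$, where $H_i=\theta_i+\sum_ku_{ki}$. Thus on every edge
$$H_i=h_{ij}+f_{ij}(h_{ji}),\qquad H_j=h_{ji}+f_{ij}(h_{ij}).\tag{2}$$
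The pairwise belief is proportional to $\exp(J_{ij}x_ix_j+h_{ij}x_i+h_{ji}x_j)$. We call a fixed point *stable* if the Jacobian of (1) there has spectral radius below one.

### 2.3 The Bethe Approximation & Related Work

Following [7], we minimize out the pairwise beliefs. The Bethe free energy becomes
$$F(m)=-\theta\cdot m-\sum_iS(m_i)+\sum_{\{i,j\}\in E}I_{ij}(m_i,m_j),\qquad m\in[-1,1]^V.$$
Here $S(m_i)$ is the entropy of a spin with mean $m_i$. The term $I_{ij}$ is the minimum of the mutual information minus $J_{ij}\mathbb E[x_ix_j]$ over pair distributions with the given means. We write $F_0$ for $F$ with $\theta=0$. This is an even function.

In the interior, (2) determines $h_{ij},h_{ji}$ from $m_i,m_j$, and Legendre duality gives
$$\partial I_{ij}/\partial m_i=-f_{ij}(h_{ji}).\tag{3}$$
This is bounded, whereas $S$ has infinite slope at $\pm1$. Hence every minimizer of $F$ is interior, and by (3) it comes from a fixed point of BP [6]. Throughout, *minimizer* means global minimizer.

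By (2), $h_{ji}$ increases with $m_j$ at fixed $m_i$, with positive derivative. So $\partial^2I_{ij}/\partial m_i\partial m_j<0$ on attractive edges, and $F$ is submodular for attractive models [8], [9]. Submodularity applied to $m$ and $-m$ gives, for attractive models and interior $m$,
$$F_0(|m|)\le F_0(m),\quad\text{strictly if } m_im_j<0\text{ on some edge.}\tag{4}$$

For positive fields, Dembo and Montanari [3] used concavity to show that BP converges to the same fixed point from all nonnegative messages. Koehler [2] proved that the greatest fixed point is globally optimal whenever $J\geq 0$ and $\theta\ge0$. For arbitrary signs, $\rho(B)<1$ implies that BP converges to a unique fixed point [4].

Alberici et al. [5, Proposition 3.18] allow some negative fields and prove uniqueness of the fixed point above a nonnegative strict subsolution. That result does not compare its free energy with those of the other fixed points. Our cavity fields may be negative, and this comparison is our main concern. Finally, the optimum of any attractive model can be approximated by discretization [8], [9], but this does not tell which fixed point BP or SBP selects.

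### 2.4 Solution Space of Attractive Models

For an attractive model, (1) is monotone and bounded. Iterating it from a large constant vector gives a *greatest fixed point* $h^+$, which dominates every $h$ with $\mathcal{BP}(h)\ge h$. We need three further facts. For two fixed points, $\Delta$ denotes the unprimed quantity minus the primed one.

**Lemma 1.** *(a) If a set $D$ of directed edges contains a circuit and is closed under predecessors, then every vertex is the tail of an edge of $D$.*

*(b) If $\rho(B)\ge1$, then every deep edge can be reached from every circuit.*

*Proof.* (a) Take a shortest path from the vertex to the vertex set of the circuit, and continue along the circuit. This is a walk, so all its edges lie in $D$.

(b) If $G$ has at most one cycle, then $\rho(B)\le\max_et_e<1$. Hence the 2-core of $G$ is connected, has minimum degree at least two, and is not a cycle. The non-backtracking matrix of such a graph is irreducible [10, Proposition 2.3]. All circuits lie in the 2-core, so each can be reached from every other. ∎

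**Lemma 2.** *Let $h\ge h'$ be distinct fixed points of an attractive model. Then $\Delta h_e>0$ exactly on the deep edges, and $\Delta H_i>0$ for all $i$.*

*Proof.* We have $\Delta h_e=\sum_{e'\prec e}\gamma_{e'}\Delta h_{e'}$ with $\gamma_{e'}\in(0,t_{e'}]$. So $\Delta h\le B\Delta h$, which gives $\rho(B)\ge1$. Each edge in the support of $\Delta h$ has a predecessor in the support. Hence the support contains a circuit and consists of deep edges. It is closed under successors, so it contains all deep edges by Lemma 1(b). Lemma 1(a), applied to the reversals of the deep edges, shows that every vertex is the head of a deep edge. ∎

**Lemma 3.** *Let $h,h'$ be fixed points of two attractive models with the same couplings and fields $\theta\ge\theta'$. If $m\ge m'$, then $h\ge h'$.*

*Proof.* Write $\Delta u_e=\gamma_e\Delta h_e$ with $\gamma_e\in(0,1)$. By (2),
$$(1-\gamma_{ij}\gamma_{ji})\Delta h_{ij}=\Delta H_i-\gamma_{ji}\Delta H_j.$$
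Suppose $\Delta h_{ij}<0$. Since $\Delta H_j\ge0$, we get $\Delta H_i<\Delta H_j$. By (1), some predecessor $ki$ also has $\Delta h_{ki}<0$. Repeating this gives an infinite strictly decreasing sequence of values of $\Delta H$, which is impossible. ∎

## 3 Self-Guided Belief Propagation (SBP) and Screened Models

For $\zeta\in[0,1]$, let $\mathcal U(\zeta)$ be the model with couplings $\zeta J$ and fields $\theta$. SBP [1] chooses $0=\zeta_1<\dots<\zeta_M=1$ and runs BP on each $\mathcal U(\zeta_k)$, starting from the result for the preceding model. We study this basic form, without the optional extrapolation of messages.

**Definition.** A model is *screened* if there are numbers $b_e\ge0$ such that
$$s_e:=\theta_e+b_e-\sum_{e'\prec e}\big(t_{e'}b_{e'}+2J_{e'}^-\big)\ \ge\ 0\qquad\text{for all directed edges }e.\tag{5}$$

We call $b$ a *certificate*. The number $b_e$ is the deficit passed along $e$, and $-b_e$ will be a lower bound on the cavity field. A certificate for $\mathcal U(1)$ is one for every $\mathcal U(\zeta)$. SBP does not need to know it. All results below carry over to models that become screened after flipping variables.

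## 4 Examples

**Example 1 (known classes).** An attractive model with $\theta\ge0$ has the certificate $b=0$. If $\rho(B)<1$, then $b=C(I-B)^{-1}\mathbf 1$ is a certificate for large $C$, whatever the signs of $J$ and $\theta$.

**Example 2 (opposing fields).** Consider an attractive model in which no two vertices with negative fields are adjacent. Suppose every other vertex satisfies $\theta_j\ge\sum_{i\sim j}t_{ij}\theta_i^-$. Then $b_{ij}=\theta_i^-$ is a certificate.

For instance, take the periodic $n\times n$ grid with $5\mid n$. Put the field $-\vartheta<0$ on the sites $(a,c)$ with $a+2c\equiv0\pmod5$, and $+\vartheta$ elsewhere. Every positive site has exactly one negative neighbor. So one fifth of the fields oppose the rest, and the model is screened for *all* attractive couplings.

**Example 3 (frustration).** If $\theta_i\ge2\sum_{k\sim i}J_{ik}^-$ for all $i$, then $b=0$ is a certificate. For instance, take an attractive periodic grid with fields $\vartheta>0$, and add a nonempty matching of diagonals with coupling $-\vartheta/2$. Each diagonal lies in a frustrated triangle.

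Both grid models have several fixed points when the grid couplings equal $J\ge\vartheta+1$. Indeed, $f(J)\ge J-\frac12\ln2$, and every edge has at least three attractive predecessors. Hence (1) preserves both $\{h\ge J\mathbf 1\}$ and $\{h\le-J\mathbf 1\}$, and Brouwer's theorem gives a fixed point in each.

The opposing fields may also be placed at random.

**Proposition 4 (Random Fields).** *Fix $d\ge3$, $c>0$ and $p<(2\mathrm ed)^{-2}\mathrm e^{-2d/c}$. Let $G$ have maximum degree at most $d$ and girth at least $c\ln N$. Let the fields be independent, equal to $-\vartheta$ with probability $p$ and to $\vartheta>0$ otherwise. With probability tending to one as $N\to\infty$, the model is screened for all attractive couplings simultaneously.*

*Proof.* Let $k=\lfloor c\ln N/d\rfloor$ and $q=2\mathrm ed\sqrt p<\mathrm e^{-d/c}$. By the standard count, there are at most $N(\mathrm ed)^n$ connected vertex sets of size $n$. Each has nonpositive total field with probability at most $2^np^{n/2}$. So, except with probability at most $Nq^k/(1-q)\to0$, all connected sets of size at least $k$ have positive total field. Assume this holds.

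The computation tree of $e$ has one vertex for each walk ending in $e$, carrying the field of the walk's initial vertex. Let $b_e$ be the supremum of minus the total field over its finite rooted subtrees, including the empty one.

From such a subtree, repeatedly remove a smallest full descendant subtree with at least $k$ vertices. Each removed piece has at most $dk$ vertices. By the girth bound it embeds in $G$, so it has positive total field. Fewer than $k$ vertices remain, and hence $0\le b_e\le k\vartheta$. Joining subtrees at the root gives $b_e\ge-\theta_e+\sum_{e'\prec e}b_{e'}$, which implies (5). ∎

## 5 Theoretical Properties of SBP

We first construct the solution path, then prove that it is globally optimal, and finally show that screening is necessary.

### 5.1 Solution Path: Definition

A *solution path* is a continuous map $\zeta\mapsto h(\zeta)$ on $[0,1]$ such that $h(\zeta)$ is a fixed point for $\mathcal U(\zeta)$. Its start point is necessarily $h_e(0)=\theta_e$.

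For a screened model we put $\Omega=\{h\ge-b\}$ and $z=h+b$. In these coordinates, (1) becomes
$$T(z)_e=s_e+\sum_{e'\prec e}g_{e'}(z_{e'}),\qquad g_e(z)=f_e(z-b_e)+t_eb_e+2J_e^-.\tag{6}$$

### 5.2 Solution Path: Properties

**Properties 1 (Convergence).** *For a screened model with $\theta\ne0$:*

1. *$\Omega$ contains exactly one fixed point. It is stable and attracts all of $\Omega$ (Theorem 6).*
2. *These fixed points form the only solution path, and SBP follows it with any step size (Theorem 7).*

The functions $f_e$ need not be concave on $[-b_e,\infty)$. The next lemma replaces the concavity used in [3].

**Lemma 5.** *For $z\ge0$ we have $g_e(z)\ge z|g_e'(z)|$. Equality holds only if $e$ is attractive and $z=b_e$. In particular, $g_e(z)=0$ only if $e$ is attractive and $z=b_e=0$.*

*Proof.* Let $\phi$ be the function $f_e$ for the coupling $|J_e|$, and let
$$r(z)=\phi(z-b_e)+t_eb_e-z\phi'(z-b_e).$$
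Then $r(b_e)=0$. The derivative $r'(z)=-z\phi''(z-b_e)$ is negative on $(0,b_e)$ and positive on $(b_e,\infty)$. So $r(z)>0$ for $z\ne b_e$.

For an attractive edge, $g_e-z|g_e'|=r$. For a repulsive edge, $g_e-z|g_e'|=r+2|J_e|-2\phi(z-b_e)>0$. The last claim follows because $g_e'$ never vanishes. ∎

Thus $T$ preserves the nonnegative orthant. After $2|E|$ iterations, the shallow coordinates have reached final values that do not depend on the start. Let $\mathcal Z$ be the set of vectors with these shallow coordinates and with positive deep coordinates. On $\mathcal Z$ we use Thompson's metric [11],
$$\delta(z,z')=\max_{e\text{ deep}}|\ln z_e-\ln z_e'|.$$
Every deep edge has a deep predecessor, so $T$ maps $\mathcal Z$ into itself. By Lemma 5, $|\ln g_e(a)-\ln g_e(a')|<|\ln a-\ln a'|$ for distinct $a,a'>0$. Summing the terms in (6) gives
$$\delta(Tz,Tz')<\delta(z,z')\qquad\text{for distinct }z,z'\in\mathcal Z.\tag{7}$$
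This also holds when $\theta=0$.

**Theorem 6 (Property 1.1).** *A screened model with $\theta\ne0$ has exactly one fixed point $h^\circ\in\Omega$. It is stable, and BP converges to it from every point of $\Omega$. If the model is attractive, then $h^\circ=h^+$.*

*Proof.* The map $T$ is continuous and bounded on the orthant, so it has a fixed point $z^\circ\geq0$ by Brouwer's theorem.

First, we show that $T^nz\in\mathcal Z$ for all $z\ge0$ and $n>2|E|$. Suppose $(T^nz)_e=0$ for a deep edge $e$. Then $s_e=0$. By Lemma 5, every $e'\prec e$ is attractive and has $b_{e'}=(T^{n-1}z)_{e'}=0$. Let $D$ be the set of edges from which $e$ can be reached in at least one step. Iterating the argument shows that all edges of $D$ are attractive and have $b=s=0$. By (5), the fields vanish at their tails. Lemma 1(a) gives $\theta=0$, a contradiction.

Second, we prove convergence. We now know that $z^\circ\in\mathcal Z$. By (7), $\delta(T^nz,z^\circ)$ eventually decreases to a limit. Closed balls in $\mathcal Z$ are compact, so the iterates have a limit point $\bar z\in\mathcal Z$. Both $\delta(\bar z,z^\circ)$ and $\delta(T\bar z,z^\circ)$ equal that limit, so it is zero by (7). Uniqueness follows. For attractive models, $h^+\ge h^\circ$ lies in $\Omega$ and hence equals $h^\circ$.

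Finally, we prove stability. Let $A$ be the entrywise absolute value of the Jacobian at $z^\circ$. By Lemma 5, $y=z^\circ-Az^\circ\ge0$, and $y_e=0$ forces $h^\circ_{e'}=0$ for all $e'\prec e$. Suppose $\rho(A)\ge1$, and let $w\ge0$ be a corresponding left eigenvector. Then
$$0\le w\cdot y=(1-\rho(A))\,w\cdot z^\circ\le0,$$
so $y$ vanishes on the support $D$ of $w$. By the eigenvalue equation, $D$ is closed under predecessors, and each of its edges has a successor in $D$. So $D$ contains a circuit and $h^\circ=0$ on $D$. Now (1) and Lemma 1(a) give $\theta=0$, again a contradiction. Hence $\rho(A)<1$, and $\rho(A)$ bounds the spectral radius of the Jacobian. ∎

**Theorem 7 (Property 1.2).** *A screened model with $\theta\ne0$ has exactly one solution path $h^\circ(\zeta)$, and this path is real-analytic. For every schedule, stage $k$ of SBP converges to $h^\circ(\zeta_k)$.*

*Suppose moreover that all $s_e>0$. Put $Z_e=\theta_e+b_e+\sum_{e'\prec e}|J_{e'}|$ and $\eta=\min_es_e/Z_e$. Then for every $\zeta$ and every start in $\Omega$, the BP iterates satisfy*
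$$\|h^{(n)}-h^\circ(\zeta)\|_\infty\le(\max_eZ_e)\,\ln(1/\eta)\,(1-\eta)^{n-1},\qquad n\ge1.$$

*Proof.* Theorem 6 applies to each $\mathcal U(\zeta)$ with the same $\Omega$. For $\zeta=0$ its conclusion is immediate, because (1) is constant. The fixed points $h^\circ(\zeta)$ are bounded, and their limit points as $\zeta\to\zeta_0$ are fixed points of $\mathcal U(\zeta_0)$ in $\Omega$. Uniqueness therefore gives continuity.

By stability and the implicit function theorem, the path is analytic and is locally the only solution of the fixed point equation. The set on which another solution path agrees with it is thus open and closed, and it contains $0$. Each stage of SBP after the first starts in $\Omega$, so it converges by Theorem 6.

For the rate, note that $s_e\le T(z)_e\le Z_e$ for all $\zeta$ and $z\ge0$, since the slack in (5) can only grow when $\zeta$ decreases. By Lemma 5, the Jacobian of $T$ in logarithmic coordinates has absolute row sums at most $1-s_e/T(z)_e\le1-\eta$. After one iteration, every coordinate is within logarithmic distance $\ln(1/\eta)$ of $z^\circ$. The bound follows from $|a-a'|\le\max(a,a')|\ln a-\ln a'|$. ∎

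### 5.3 Accuracy of SBP

There may be further fixed points outside $\Omega$. We now show that all of them have larger Bethe free energy.

**Properties 2 (Global Optimality).**

1. *For attractive models without fields, the greatest fixed point is a minimizer (Lemma 8).*
2. *In an attractive screened model, the fields favor the greatest fixed point over every other one (Lemma 10).*
3. *For every screened model with $\theta\neq0$, each point of the solution path is the unique minimizer (Theorem 11).*

Part (a) of the next lemma is a case of Koehler's theorem [2]. We include a short proof.

**Lemma 8 (Property 2.1).** *Consider an attractive model with $\theta=0$. Let $h^0\ge0$ be its greatest fixed point, with means $m^0$.*

*(a) $m^0$ minimizes $F_0$.*

*(b) The following are equivalent: $\rho(B)>1$; $h^0\ne0$; $F_0(m^0)<F_0(0)$. If they hold, then all $m^0_i>0$, and $\pm m^0$ are the only minimizers.*

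*Proof.* (a) Add a uniform field $\varepsilon>0$. By (4), every minimizer has $m\ge0$. Lemma 3, applied against the fixed point $0$ of the model without fields, gives $h\ge0$. By Theorem 6 with $b=0$, this $h$ is the greatest fixed point, so $h\ge h^0$. As $\varepsilon\to0$, its limit points are fixed points that dominate $h^0$, and hence equal $h^0$. Limits of minimizers are minimizers.

(b) If $\rho(B)>1$, a small multiple $h$ of a nonnegative Perron vector satisfies $\mathcal{BP}(h)\ge h$, so $h^0\ne0$. Conversely, $f_e(a)<t_ea$ for $a>0$. So $h^0\ne0$ gives $h^0\le cBh^0$ for some $c<1$, and $\rho(B)>1$. Clearly $F_0(m^0)<F_0(0)$ implies $h^0\ne0$.

Now let $\rho(B)>1$ and scale the couplings by $\zeta$. The function $\zeta\mapsto\min F_0$ is a minimum of affine functions with bounded slopes. By (a), its derivative is $-\sum J_{ij}\chi_{ij}$ almost everywhere, where
$$\chi_{ij}=\tanh\!\big(\zeta J_{ij}+\operatorname{artanh}(\tanh h^0_{ij}(\zeta)\tanh h^0_{ji}(\zeta))\big)\ge\tanh(\zeta J_{ij}).$$
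For $\zeta$ near $1$, Lemma 2 makes this strict on the edges of a cycle. The derivative of $F_0(0)$ is $-\sum J_{ij}\tanh(\zeta J_{ij})$, and the two functions agree at $\zeta=0$. Hence $F_0(m^0)<F_0(0)$.

Finally, let $m$ be any minimizer, so $m\ne0$. By (4), $|m|$ is also a minimizer. By Lemmas 3 and 2, its cavity fields lie in $\mathcal Z$ (for $b=0$), as does $h^0$. Thus $|m|=m^0$ by (7). This vector is strictly positive by Lemma 2. The strict case of (4) and connectivity give $m=\pm m^0$. ∎

The comparison of fixed points rests on the following inequality.

**Lemma 9 (Edge Inequality).** *Consider one attractive edge $\{i,j\}$ with $t=\tanh J$. Take cavity fields $h_{ij}>h_{ij}'$ and $h_{ji}\ge h_{ji}'$, and define $u,H,m$ and their primed versions as in Section 2.2, using (2). Then*
$$\frac{\Delta m_j}{\Delta H_j}\,\Delta u_{ij}\ \le\ t\,\frac{\Delta m_i}{\Delta H_i}\,\Delta h_{ij},\tag{8}$$
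*with equality only if $h_{ji}=h_{ji}'=0$.*

*Proof.* Write $f=f_{ij}$ and
$$p=\Delta h_{ij},\quad q=\Delta h_{ji},\quad\alpha=\Delta u_{ij},\quad\beta=\Delta u_{ji}.$$
Then $\Delta H_i=p+\beta$ and $\Delta H_j=q+\alpha$. Under the pairwise belief, $\mathbb E[x_j\mid x_i]=\tanh(h_{ji}+Jx_i)$ is affine in $x_i$ with slope $f'(h_{ji})$. If $q=0$, then (8) reads $f'(h_{ji})\Delta m_i\le t\Delta m_i$, and the claim follows. Assume from now on that $q>0$.

First, we express (8) through the four increments alone. The covariance of the two spins is
$$C=f'(h_{ji})/\cosh^2H_i=f'(h_{ij})/\cosh^2H_j,$$
and we let $C'$ be its primed version. Since $\mathrm e^{2f(h)}$ is a Möbius function of $\mathrm e^{2h}$, we have
$$\sinh\beta=\sqrt{f'(h_{ji})f'(h_{ji}')}\,\sinh q.$$
Therefore
$$\Delta m_i=\frac{\sinh(p+\beta)}{\cosh H_i\cosh H_i'}=\sqrt{CC'}\,\sinh p\,\sinh q\,(\coth p+\coth\beta).$$
In the same way, $\Delta m_j=\sqrt{CC'}\sinh p\,\sinh q\,(\coth q+\coth\alpha)$. So the strict form of (8) is equivalent to
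$$Q(\alpha,q)<t\,Q(p,\beta),\qquad Q(a,c)=\frac{a(\coth a+\coth c)}{a+c}.\tag{9}$$

Second, we reduce to a symmetric case. The function $Q$ decreases in $c$. It increases in $a$, because $Q(a,c)=\sigma(a+c)/(\sigma(a)\sinh c)$ and $\sigma(a)=\sinh a/a$ is log-convex. Since $f'$ is even and decreases in $|h|$, we have $\alpha\le2f(p/2)$ and $\beta\le2f(q/2)$. It therefore suffices to prove (9) when both bounds are attained. This happens for
$$h_{ij}=-h_{ij}'=x>0,\qquad h_{ji}=-h_{ji}'=y>0.$$

Third, we treat this case. Put $u=f(x)$, $v=f(y)$, $X=\tanh x$ and $Y=\tanh y$. Then $m_i=(X+tY)/(1+tXY)$ and $m_j=(Y+tX)/(1+tXY)$. The claim is $(Y+tX)u(x+v)<tx(X+tY)(y+u)$, which rearranges to
$$u\big[(1-t^2)xY+tXv\big]+uvY<txyX+t^2xyY.$$
We have $Y<y$, $v<ty$ and $u<tx$. So it is enough to show
$$u\big[(1-t^2)x+t^2X\big]\le txX.\tag{10}$$

Let $L(a)=\coth a-1/a$. Dividing (10) by $tuxX$ and using $\tanh u=tX$ turns it into $L(u)\le tL(x)$, that is, $L(u)\coth u\le L(x)\coth x$. Since $u<x$, it remains to check that $L(a)\coth a$ is increasing. With $c=2a$,
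$$L(a)\coth a=1-\frac{2(\sinh c-c)}{c(\cosh c-1)}.$$
The quotient $(\sinh c-c)/(c(\cosh c-1))$ is the mean of $1/(2n+1)$ under weights proportional to $c^{2n}/(2n)!$, $n\ge1$. Its derivative with respect to $\ln c$ is the covariance of $1/(2n+1)$ and $2n$, which is negative. ∎

**Lemma 10 (Property 2.2).** *Let $h\ge h'$ be distinct fixed points of an attractive screened model with $\theta\ne0$. Then $\theta\cdot(m-m')>0$.*

*Proof.* By Lemma 2, $\kappa_i=\Delta m_i/\Delta H_i$ is defined and positive. Put $w_{ij}=\kappa_i\Delta u_{ji}\geq0$. Then $\sum_jw_{ij}=\Delta m_i$ and $\sum_{j\ne k}w_{ij}=\kappa_i\Delta h_{ik}$. Multiplying the definition of $s_e$ by $w_e$ and summing gives
$$\theta\cdot\Delta m=\sum_ew_es_e+\sum_{ki}b_{ki}\big(t_{ik}\kappa_i\Delta h_{ik}-\kappa_k\Delta u_{ik}\big).\tag{11}$$
Each bracket vanishes if $\Delta h_{ik}=0$, and is nonnegative otherwise by Lemma 9. So $\theta\cdot\Delta m\ge0$.

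Suppose equality holds. By Lemma 2, the support $D$ of $w$ consists of the reversals of the deep edges. It contains a circuit and is closed under predecessors. By (11) and Lemma 9, each $e\in D$ has $s_e=0$, and either $b_e=0$ or $h_e=h_e'=0$.

If $e\in D$ is deep, then $h_e>h_e'$, so $b_e=0$. For shallow $e\in D$ we show $b_e=h_e=0$ by induction on the length of the longest walk ending in $e$. If this holds for all predecessors, then $s_e=0$ gives $b_e=-\theta_e$, and (1) gives $h_e=\theta_e$. Either alternative makes both zero.

Hence $b=s=0$ on $D$. By (5) and Lemma 1(a), $\theta=0$, a contradiction. ∎

We can now prove the main result.

**Theorem 11 (Property 2.3).** *Consider a screened model with $\theta\ne0$, attractive or not. For every $\zeta\in[0,1]$, the Bethe free energy of $\mathcal U(\zeta)$ has exactly one global minimizer, and it is given by the point $h^\circ(\zeta)$ of the solution path. In particular, SBP converges to the global minimum for every schedule.*

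*Proof.* The case $\zeta=0$ is immediate. Every $\mathcal U(\zeta)$ is screened, so it suffices to treat $\zeta=1$.

*Attractive models.* For $\lambda>0$ let $F_\lambda(m)=F_0(m)-\lambda\theta\cdot m$. The corresponding model has the certificate $\lambda b$. Let $h(\lambda)$ be its greatest fixed point, with means $m(\lambda)$. By Theorem 6 and the argument of Theorem 7, $h(\lambda)$ is analytic for $\lambda>0$. Consider the gap
$$\Gamma(\lambda)=F_\lambda(m(\lambda))-\min F_\lambda\ \ge0.$$

Since $f_e$ is $t_e$-Lipschitz, (5) shows that $h^0-\lambda b$ satisfies $\mathcal{BP}(h)\ge h$ for the fields $\lambda\theta$. Hence $h(\lambda)\ge h^0-\lambda b$. As $\lambda\to0$, every limit point of $h(\lambda)$ is a fixed point without fields that dominates $h^0$. So $h(\lambda)\to h^0$, and Lemma 8(a) gives $\Gamma(\lambda)\to0$.

The function $\lambda\mapsto\min F_\lambda$ is concave and Lipschitz. Wherever it is differentiable, its derivative is $-\theta\cdot m^*$ for *every* minimizer $m^*$. Since $m(\lambda)$ is stationary, Lemma 10 gives
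$$\Gamma'(\lambda)=-\theta\cdot(m(\lambda)-m^*)\le0\quad\text{almost everywhere.}$$
As $\Gamma$ is locally Lipschitz, it vanishes identically. So $\min F_\lambda$ is differentiable at $\lambda=1$, and every minimizer there has $\theta\cdot m^*=\theta\cdot m(1)$. The strict inequality in Lemma 10 forces $m^*=m(1)$.

*Models with repulsive edges.* Let $m^*$ be a minimizer, with cavity fields $h^*$. By Theorem 6 it suffices to show that $h^*\ge-b$.

Delete the repulsive edges and replace the fields by $\hat\theta_i=\theta_i-\sum_kJ_{ik}^-$. Let $\hat F$ be the Bethe free energy of this model. Its components are attractive, and the restriction of $b$ is a certificate for each. So $\hat F$ has a minimizer $\hat m$ with $\hat h\ge-b$. This follows from the first part for components with nonzero fields and from Lemma 8(a) for the others; isolated vertices are trivial.

We have $F=\hat F+R$, where
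$$R(m)=\sum_{\{i,j\}\text{ repulsive}}\big[I_{ij}(m_i,m_j)-|J_{ij}|(m_i+m_j)\big].$$
The function $R$ depends only on the means on the set $W$ of endpoints of repulsive edges. By (3), it decreases strictly in each of them.

Let $\bar m=\max(m^*,\hat m)$. Submodularity and the optimality of $\hat m$ give $\hat F(\bar m)\le\hat F(m^*)$. Also $R(\bar m)\le R(m^*)$. So $\bar m$ minimizes $F$ as well, and $\bar m=m^*$ on $W$. Both points are stationary for $F$ and have the same $\nabla R$, so they have the same $\nabla\hat F$.

The mixed derivatives of $\hat F$ along attractive edges are strictly negative. Hence $\bar m_i=m^*_i$ implies $\bar m_j=m_j^*$ for all attractive neighbors $j$ of $i$. Every component meets $W$, because $G$ is connected. Thus $\bar m=m^*$, that is, $m^*\ge\hat m$.

On the attractive edges, $h^*$ is a fixed point for the fields $\theta_i+\sum_{k:J_{ik}<0}u_{ki}^*\ge\hat\theta_i$, and its means are $m^*$. Lemma 3 gives $h^*\ge\hat h\ge-b$ on these edges. So $u^*_{e'}\ge-t_{e'}b_{e'}$ on attractive edges, while $u^*_{e'}\ge-J_{e'}^-$ on repulsive ones. Inserting these bounds in (1) and using (5) gives $h_e^*\ge-b_e$ for all $e$. ∎

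### 5.4 Necessity of Screening

A *weakened lift* of an attractive model is a model on a finite connected graph $G'$, with a map $\pi$ to $G$ that sends edges to edges and is injective on every neighborhood. Its parameters must satisfy
$$0<J'_{ac}\le J_{\pi(a)\pi(c)},\qquad\theta'_a=\lambda\theta_{\pi(a)}\ \text{ for one }\lambda\in(0,1],\qquad\theta'\ne0.$$
Connected subgraphs of finite covers are examples of such $G'$. Unidirectionality is inherited by weakened lifts, so the guarantee of [1] extends to all of them. The next theorem determines when such a guarantee is possible in the ordered regime $\rho(B)>1$.

**Theorem 12.** *For an attractive model with $\rho(B)>1$, the following are equivalent.*

*(a) The model is screened with the fields $\theta$ or with the fields $-\theta$.*

*(b) Every weakened lift has a solution path that consists of global minimizers.*

*Proof.* If $b$ is a certificate, then $b'_{ac}=\lambda b_{\pi(a)\pi(c)}$ is a certificate for the lift. So (a) implies (b) by Theorems 7 and 11 and flip symmetry.

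Assume that (a) fails. We build a lift from an ordered core and two trees, and show that its global minimizer jumps.

*The trees.* A *branch of type $ki$* is a finite tree whose root lies over $k$ and carries a dangling edge over $ki$. It is mapped to $G$ locally injectively and has weakened couplings. Its *response* is
$$r(\zeta)=\sum_a\theta_{\pi(a)}\prod\tanh(\zeta J'),$$
where the product runs over the path from $a$ to the root together with the dangling edge.

We claim that, for every deep edge, there are branches of that type with responses $r_n$ such that
$$r_n(1)\to-\infty,\qquad\sup_n|r_n(\zeta)|<\infty\ \text{ for each }\zeta<1.\tag{12}$$

Since (5) is infeasible, Farkas' lemma gives $w\ge0$ with
$$\sum_ew_e\theta_e<0,\qquad w_e\le t_eW_e,\quad\text{where }W_e=\sum_{\tilde e:\,e\prec\tilde e}w_{\tilde e}.$$
On the support $D$ of $w$, put $\tau_e=w_e/W_e\in(0,t_e]$. For $e\in D$ and $n\ge1$, form the branch whose vertices are the walks $e_l\prec\dots\prec e_1=e$ in $D$ with $l\le n$. Such a vertex lies over the tail of $e_l$. The edge to its parent, or the dangling edge if $l=1$, has $\tanh J'=\tau_{e_l}$.

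At $\zeta=1$ the response of this branch is
$$r(e,n)=\sum_{l=0}^{n-1}(K^lv)_e,\qquad K_{e,e'}=\tau_e\mathbf 1[e'\prec e],\quad v_e=\tau_e\theta_e,$$
with indices in $D$. We have $W^{\mathsf T}K=W^{\mathsf T}$ and $W>0$ on $D$, so the powers of $K$ are bounded. For $\zeta<1$ the corresponding matrix is at most $cK$ for some $c<1$. This gives the second part of (12).

Moreover, $\sum_eW_er(e,n)=n\sum_ew_e\theta_e\to-\infty$. So $r(e,\cdot)$ is unbounded below for some $e$. The recursion
$$r(e,n)=\tau_e\Big(\theta_e+\sum_{e'\prec e,\ e'\in D}r(e',n-1)\Big)$$
shows that some predecessor has the same property. Hence some edge on a circuit has it. By Lemma 1(b), a walk leads from that edge to any prescribed deep edge. Extending the branch by a path over this walk changes $r$ into $c_1(\zeta)+c_2(\zeta)r$, with $c_2(1)>0$ and $c_1,c_2$ independent of $n$. Passing to a subsequence proves (12).

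The same argument for $-\theta$ gives branches of every deep type with arbitrarily large response at $\zeta=1$.

*The core.* Choose an edge $\{k,i\}$ on a cycle of $G$, so that $ki$ and $ik$ are deep. Take $\ell$ copies of $G$ with this edge removed. Join $k$ in each copy to $i$ in the next with coupling $J_{ki}$. The result is connected and maps locally injectively to $G$.

On the core, the value of $F_0$ at the copied means $m^0$ minus its value at $0$ is $\ell[F_0(m^0)-F_0(0)]+O(1)$. By Lemma 8(b) for $G$, this is negative for large $\ell$. Fix such an $\ell$. The core then satisfies the conditions of Lemma 8(b) for all $\zeta$ near $1$. Its unique positive minimizer $m^0(\zeta)$ is continuous there.

*The lift.* A branch of type $ki$ can be attached to the first copy $a_+$ of $i$, and one of type $ik$ to the last copy $a_-$ of $k$. Without fields, the branches send zero messages to the core. So they do not change $m^0(\zeta)$ on the core, and Lemma 8(b) applies to the enlarged graph. Along each edge of a branch, the mean is multiplied by $\tanh(\zeta J')$. Hence
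$$\Theta(\zeta):=\sum_a\theta_{\pi(a)}m_a^0(\zeta)=\Theta_{\rm core}(\zeta)+m^0_{a_+}(\zeta)\,r_+(\zeta)+m^0_{a_-}(\zeta)\,r_-(\zeta).$$

Choose the first branch so that the first two terms have a positive sum at $\zeta=1$. Fix $\zeta_*<1$ so close to $1$ that this remains true at $\zeta_*$ and Lemma 8(b) applies on $[\zeta_*,1]$. For the second branch use the sequence (12). Weaken its dangling edge, independently of $n$, until $\Theta(\zeta_*)>0$ for all $n$. Then take $n$ so large that $\Theta(1)<0$.

*The jump.* Suppose that, for a sequence $\lambda\to0$, this lift has continuous paths of minimizers $m^\lambda(\zeta)$. Their limit points minimize $F_0$, and so equal $\pm m^0(\zeta)$ on $[\zeta_*,1]$. Comparing the free energy of $m^\lambda(\zeta)$ with those of $\pm m^0(\zeta)$ gives
$$\sum_a\theta_{\pi(a)}m_a^\lambda(\zeta)\ge|\Theta(\zeta)|.$$
Therefore $m^\lambda(\zeta_*)\to m^0(\zeta_*)$ and $m^\lambda(1)\to-m^0(1)$. For small $\lambda$, the mean at $a_+$ must then vanish at some $\zeta_\lambda\in[\zeta_*,1]$. A subsequential limit is a minimizer of $F_0$, at some $\zeta\in[\zeta_*,1]$, with a zero coordinate. This contradicts Lemma 8(b). So (b) fails. ∎

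## 6 Conclusion

The global optimality of SBP extends from unidirectional models to all screened models with nonzero fields. On this class the solution path is unique, analytic and stable, and each of its points is the only global minimum of the Bethe free energy. For attractive models with $\rho(B)>1$, screening up to a global flip is exactly the condition under which this optimality holds on all weakened lifts.

The converse concerns the family of lifts, so SBP may still succeed on an individual unscreened model. We do not claim that the charge $2J^-$ for repulsive edges is the smallest possible. Our results concern the Bethe optimum and do not bound its distance to the exact marginals.
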